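# Short Proofs of the Sample Complexity Bounds for Active Ranking from Multi-wise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Liu, and Shroff (NeurIPS 2021) bounded the number of $m$-wise comparisons needed to select the top $k$ of $n$ items, or to rank all of them, under winner or full-ranking feedback, with or without noise. We give a short, self-contained proof of their main result in all eight settings. For selection from winner feedback, one pivot with a geometrically distributed rank replaces $m-1$ pivots and the analysis of their spacings. All noisy lower bounds follow from one double-counting inequality, with no appeal to the known pairwise lower bounds. The proof also removes a $\log\log m$ term from two upper bounds.

## 1 Introduction

### 1.1 Background and motivation

A learner who may compare $m$ items at once should need fewer comparisons than one who may compare only two. Ren, Liu, and Shroff [7] quantified the saving in a model with no parametric assumptions. Their selection bounds rest on estimates of the mean, the tail, and the $x\log x$ moment of a spacing between random pivots. Their noisy selection lower bounds and their noisy ranking algorithm import pairwise theorems such as those of [2].

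This paper shows that neither the estimates nor the imported theorems are needed. Our only outside tools are the inequalities of Markov, Jensen, Kraft, and Hoeffding.

### 1.2 Problem formulation

There are $n$ items with an unknown ranking $r_1\succ\cdots\succ r_n$. Let $2\le m\le n$ and $1\le k<n$. A comparison takes between $2$ and $m$ items. Its correct answer is the best of them (*winner feedback*) or their order (*full-ranking feedback*). Algorithms are adaptive and may be randomized. They must output either the set $\{r_1,\dots,r_k\}$ or the whole ranking. The cost of an algorithm is its expected number of comparisons on the worst ranking. Logarithms are natural unless a base is shown, and all implied constants are absolute.

With *deterministic* feedback, every answer is correct and the output must be correct. With *non-deterministic* feedback, each answer is independently correct with probability $2/3$ and is otherwise an arbitrary wrong answer. The output must then be correct with probability at least $1-\delta$, where $0<\delta<1/2$. Our upper bounds only require each answer to be correct with probability at least $2/3$ given the past.

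In the non-deterministic lower bounds we assume $n\ge4$ and, for selection, $k\le n/2$. Some such condition on $k$ is necessary, and it is implicit in [7]. Indeed, for $m=2$ and $k=n-1$ the task is to find the worst item, which costs only $O(n\log\frac1\delta)$.

We use Hoeffding's inequality in the following form.

**(H)** If each of $L$ trials succeeds with probability at least $2/3$ given the past, then at least $7L/12$ of them succeed, except with probability at most $e^{-L/72}$.

Two standard operations appear throughout.

- A **vote** with error $\epsilon$ repeats a comparison $\lceil72\log\frac1\epsilon\rceil$ times and takes the most frequent answer. By (H), it is wrong with probability at most $\epsilon$.
- A **wide comparison** orders up to $4m$ items at cost $O(1)$ under full-ranking feedback. Divide the items into at most $12$ parts of size at most $\lfloor m/2\rfloor$, and compare the union of every two parts. Under noise, replace each of these at most $66$ comparisons by a vote with error $1/198$, and return any order if the results conflict. The answer is then correct with probability at least $2/3$.

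### 1.3 Main results

**Main Theorem.** *All bounds in Table 1 hold.*

Table 1: Sample complexity bounds proved in this paper.

| Feedback | Top-$k$ selection | Full ranking |
|---|---|---|
| Winner, deterministic | $\Theta(\frac nm+k)$ | $\Theta(\frac{n\log n}{\log m})$ |
| Winner, non-deterministic | $O((\frac nm+k)\log\frac k\delta)$, $\ \Omega(k+\frac nm\log\frac k\delta)$ | $\Theta(n\log\frac n\delta)$ |
| Full-ranking, deterministic | $\Theta(\frac nm)$ | $\Theta(\frac{n\log n}{m\log m})$ |
| Full-ranking, non-deterministic | $O(\frac nm\log\frac{\min\{n/m,k\}}\delta)$, $\ \Omega(\frac nm\log_m\frac k\delta)$ | $O(\frac nm\log\frac n{m\delta})$, $\ \Omega(\frac nm\log_m\frac n\delta)$ |

This is Table 1 of [7], except that the two noisy selection upper bounds there have an extra factor $\log m$ inside the logarithm. Removing it makes the noisy winner-feedback bound tight for $k\le n/m$. Statements 1–14 below carry the numbers of their counterparts in [7]. The proofs are in Appendix A.

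## 2 Related works

For $m=2$, Feige, Raghavan, Peleg, and Upfal [2] established the noisy bounds. Our insertion algorithm uses their idea of binary search with backtracking. Their lower-bound method, refined by Gu, Li, and Xu [4], passes through an auxiliary query model with several phases. Ours works directly with the likelihood of the observed answers. Comparing likelihoods on nearby inputs is standard, and adjacent swaps are used for sorting lower bounds in [7, 9]. Our noise distribution is a distance-based model in the style of Mallows [6]. To our knowledge, its combination with the counting argument in Section A.3 is new.

For deterministic full-ranking feedback, the sorting bound goes back to Beigel and Gill [1], who used a multi-pivot quicksort. Multi-pivot methods are also analyzed in [3, 7, 8], and the simulation behind wide comparisons appears in [3, Lemma 3.3]. Hübschle-Schneider, Sanders, and Müller [5, Section 4.3] used the best item of a Bernoulli sample as a pivot for distributed selection. We apply their pivot to winner feedback.

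The closest work is [7]. We keep its tournament for noisy selection and the ideas of its deterministic lower bounds. We need none of its spacing estimates (Lemmas 15 and 16, and the tail bounds in Lemmas 4 and 17), its second tournament, or its balls-and-boxes analysis. We also supply two steps that appear to be missing there. The proof of its Theorem 12 charges $O(s/m)$ comparisons to a pile of size $s$ even when $s\ll m$, so we pack small piles together. The proof of its Theorem 14 gives a binary search over $n$ items depth $O(\log\frac n{m\delta})$, so we first narrow each search to $\lceil n/m\rceil$ positions.

## 3 Top-k selection from winner feedback

### 3.1 Deterministic feedback

**Lower bound.** Every item must be compared, and every selected item must win.

**Theorem 1.** *Top-$k$ selection from deterministic winner feedback costs $\Omega(\frac nm+k)$.*

**Upper bound.** Listing the items that beat a given pivot costs $O(n/m)$, plus one comparison per item listed. It therefore suffices to find one pivot whose rank is of order $k$.

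**Algorithm 1: One-Pivot Select**

1. Mark each item independently with probability $\frac1{k+1}$. If no item is marked, let $A$ contain all items and go to Step 4.
2. Find the best marked item $v$ by repeatedly comparing the current best with up to $m-1$ new marked items.
3. Set $A=\emptyset$. Divide all items other than $v$ into at most $\lceil\frac n{m-1}\rceil$ groups of size at most $m-1$. Compare each group together with $v$, moving the winner from the group to $A$, until $v$ wins or the group is empty.
4. If $|A|<k$, start again. Otherwise return the top $k$ items of $A$, found by pairwise selection.

**Theorem 2.** *Algorithm 1 returns the top $k$ items at cost $O(\frac nm+k)$.*

### 3.2 Non-deterministic feedback

**Lower bound.** One construction serves for all our noisy lower bounds. Define the *defect* $d(a)$ of an answer $a$ as follows. Under winner feedback, it is the number of compared items that are better than $a$. Under full-ranking feedback, it is the least number of moves that turn the correct order into $a$, where a *move* removes one item and reinserts it elsewhere. The **hard instance** returns $a$ with probability
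$$\tfrac23\lambda^{d(a)},$$
where $\lambda\in(0,1)$ is chosen so that these probabilities sum to one. The correct answer has probability exactly $2/3$.

**Proposition 3.** *On the hard instance, top-$k$ selection from winner feedback costs $\Omega(k+\frac nm\log\frac k\delta)$.*

**Upper bound.** The usual device of truncating and restarting makes an algorithm robust to noise, using only a bound on its expected cost.

**Lemma 4.** *Under either type of feedback, a selection algorithm of cost at most $Q$, where $Q\ge1$, for deterministic answers yields one of cost $O(Q\log\frac Q\delta)$ and error at most $\delta$ for non-deterministic answers. Its output always has $k$ items.*

We apply the lemma within the tournament of [7].

**Algorithm 2: Tournament.** In round $t=1,2,\dots$:

1. Divide the remaining items into blocks of size $mk$, the last possibly smaller.
2. In each block with more than $k$ items, keep only the top $k$, found by Algorithm 1 and Lemma 4 with error $\delta/(k2^t)$.
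3. If there was only one block, return the remaining items.

**Theorem 5.** *Algorithm 2 costs $O((\frac nm+k)\log\frac k\delta)$ and returns the top $k$ items with probability at least $1-\delta$.*

## 4 Full ranking from winner feedback

### 4.1 Deterministic feedback

This entry is quoted in [7] from earlier work by the same authors. We include a proof for completeness.

**Proposition 6.** *Full ranking from deterministic winner feedback has sample complexity $\Theta(n\log_mn)$.*

### 4.2 Non-deterministic feedback

**Theorem 7.** *On the hard instance, full ranking from winner feedback costs $\Omega(n\log\frac n\delta)$.*

The two types of feedback coincide on pairs, so Theorem 14 with $m=2$ gives the matching upper bound.

## 5 Top-k selection from full-ranking feedback

### 5.1 Deterministic feedback

Start with all items in one *pile*. The following operation divides a pile $S$ with $|S|>m$ at cost $O(|S|/m)$.

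**Algorithm 3: Split**

1. Draw $m$ pivots from $S$, uniformly and with replacement.
2. Divide $S$ into $\lceil|S|/m\rceil$ groups of size at most $m$. Order each group together with the pivots by a wide comparison.
3. The pivots cut the other items of $S$ into intervals of the ranking. These are the new piles.

By counting, we always know which ranks each pile and pivot occupies. To select the top $k$, split the pile containing rank $k$ until that rank belongs to a pivot or to a pile of size at most $m$. In the latter case, order that pile by one comparison.

**Theorem 8.** *Top-$k$ selection from deterministic full-ranking feedback has sample complexity $\Theta(n/m)$.*

### 5.2 Non-deterministic feedback

**Lower bound.** The proof of Proposition 3 also covers this setting.

**Proposition 9.** *On the hard instance, top-$k$ selection from full-ranking feedback costs $\Omega(\frac nm\log_m\frac k\delta)$.*

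**Upper bound.** No further algorithm is needed.

**Theorem 10.** *The top $k$ items can be found from non-deterministic full-ranking feedback with error at most $\delta$ at cost $O(\frac nm\log\frac{\min\{n/m,k\}}\delta)$.*

## 6 Full ranking from full-ranking feedback

### 6.1 Deterministic feedback

**Lower bound.** This follows by counting the possible answers.

**Theorem 11.** *Full ranking from deterministic full-ranking feedback costs $\Omega(\frac{n\log n}{m\log m})$.*

**Upper bound.** In each round, split every pile of size greater than $m$. When none remains, pack the piles greedily into groups of between $m$ and $2m$ items, the last possibly smaller. Order each group by a wide comparison.

**Theorem 12.** *This algorithm finds the full ranking at cost $O(\frac{n\log n}{m\log m})$.*

### 6.2 Non-deterministic feedback

**Lower bound.** A full ranking reveals the top $\lfloor n/2\rfloor$ items, so Proposition 9 gives the following.

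**Corollary 13.** *On the hard instance, full ranking from full-ranking feedback costs $\Omega(\frac nm\log_m\frac n\delta)$.*

**Upper bound.** We insert $N=\lceil n/m\rceil$ batches of at most $m$ items into an initially empty sorted list $R$. The list has $|R|+1$ *gaps*, including its two ends. A *guess* assigns an interval of consecutive gaps to each item of the batch. Put $\epsilon=\delta/(2N)$, $h=\lceil\log_2N\rceil$, and $L=\lceil72\log(N/\epsilon)\rceil$.

**Algorithm 4: Batch Insertion.** For each batch $B$:

1. Divide the gaps into at most $m$ intervals of at most $N$ gaps. Order $B$ together with the items of $R$ separating these intervals, using a vote of wide comparisons with error $\epsilon$. Put the resulting guess on an empty stack, at height $0$.
2. Repeat the following $L$ times.
   - Halve each interval of the top guess as evenly as possible, leaving single gaps unchanged. Make one wide comparison of $B$ and the at most $3m$ items of $R$ that bound or halve these intervals.
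   - If the answer puts every item of $B$ inside its interval, push the guess formed by the indicated halves. Otherwise pop the top guess, unless it has height $0$.
3. Insert $B$ according to the guess at height $h$, ordering items in the same gap as in Step 1. If there is no such guess, insert $B$ arbitrarily.

**Theorem 14.** *Algorithm 4 always uses $O(\frac nm\log\frac n{m\delta})$ comparisons and finds the full ranking with probability at least $1-\delta$.*

## 7 Conclusion

We proved the bounds of [7] in all eight settings by elementary arguments and slightly improved two of them. Logarithmic gaps remain for noisy full-ranking feedback, and for noisy selection from winner feedback when $k\gg n/m$.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

If an item is never compared, moving it to the top or bottom changes the top-$k$ set without changing any answer. So at least $n/m$ comparisons are needed, under either type of feedback. Under winner feedback, a top-$k$ item that never wins can be moved to the bottom without changing any answer. So at least $k$ comparisons are needed. ∎

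### A.2 Proof of Theorem 2

The set $A$ is the longest unmarked prefix of the ranking, so the output is correct. For $j\le n$ we have $\mathbb P\{|A|\ge j\}=(\frac k{k+1})^j$. Hence
$$\mathbb E|A|\le k\qquad\text{and}\qquad\mathbb P\{|A|\ge k\}\ge1/e.$$
Steps 2 and 3 use at most $2\lceil\frac n{m-1}\rceil+|A|$ comparisons. Pairwise selection costs $O(|A|)$. (This classical fact is the case $m=2$ of Theorem 8, proved independently in Section A.8.) Thus each attempt costs $O(\frac nm+k)$, and the expected number of attempts is at most $e$. ∎

### A.3 Proof of Propositions 3 and 9

**The noise.** Put $\rho=3$ for winner feedback and $\rho=3m^2$ for full-ranking feedback. At most $(\rho/3)^j$ answers have defect $j$. The increasing polynomial $\sum_a\lambda^{d(a)}$ is therefore at most $3/2$ at $\lambda=1/\rho$, and it is at least $2$ at $\lambda=1$. So the normalizing $\lambda$ exists and lies in $[1/\rho,1)$. By symmetry, it depends only on the number of compared items. This gives the property we need:

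**(P)** A move in the true ranking raises the defect of any answer by at most one, so it divides the probability of that answer by at most $\rho$. If the defect does not rise, the probability does not fall.

**The counting inequality.** Draw the true ranking $\sigma$ uniformly at random. Let $\tau$ be the transcript, consisting of the comparisons, answers, and output. Let $T$ be the number of comparisons and $C$ the event that the output is correct, so $\mathbb P(C)\ge1/2$. We may assume $\mathbb ET<\infty$. Write $P_\sigma(\tau)$ for the product of the probabilities, under $\sigma$, of the answers in $\tau$.

To each pair $(\sigma,\tau)$ with correct output, assign a set $\mathcal N(\sigma,\tau)$ of rankings for which that output is wrong. Suppose that, for each fixed $\tau$, no ranking lies in more than $M$ of these sets. Then
$$\delta\ \ge\ \frac1M\,\mathbb E\Big[\mathbb 1_C\sum_{\sigma'\in\mathcal N(\sigma,\tau)}\frac{P_{\sigma'}(\tau)}{P_\sigma(\tau)}\Big].\tag{1}$$
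To see this, fix the algorithm's random choices. The right side becomes
$$\frac1{M\,n!}\sum_{(\sigma,\tau)\text{ correct}}\ \sum_{\sigma'\in\mathcal N(\sigma,\tau)}P_{\sigma'}(\tau)\ \le\ \frac1{n!}\sum_{(\sigma',\tau)\text{ wrong}}P_{\sigma'}(\tau),$$
and the last expression is the error probability. Averaging over the random choices gives (1).

We will combine (1) with the following implication, valid for $K>0$ and $D/\delta\ge4$:
$$\delta\ge D\,\mathbb E\big[\mathbb 1_C\,\rho^{-T/K}\big]\quad\Longrightarrow\quad\mathbb ET\ge\frac K4\log_\rho\frac D\delta.\tag{2}$$
Indeed, $\mathbb E[T\mid C]\le2\,\mathbb ET$, so Jensen's inequality conditional on $C$ gives $\delta\ge\frac D2\rho^{-2\mathbb ET/K}$. Now use $\frac D{2\delta}\ge\sqrt{D/\delta}$.

**Moving an item up.** Let $\mathcal N(\sigma,\tau)$ consist of the $k(n-k)$ rankings obtained by moving an item $y$ from outside the top $k$ to one of the first $k$ positions. Given $\sigma'$ and $\tau$, the item $y$ is the only top-$k$ item of $\sigma'$ missing from the output. Its old position then determines $\sigma$, so we may take $M=n-k$.

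If $y$ occurs in $T_y$ comparisons, the likelihood ratio is at least $\rho^{-T_y}$ by (P). Since $\sum_yT_y\le mT$ and $n-k\ge n/2$, inequality (1) and convexity give
$$\delta\ \ge\ k\,\mathbb E\Big[\frac{\mathbb 1_C}{n-k}\sum_{y\notin\{r_1,\dots,r_k\}}\rho^{-T_y}\Big]\ \ge\ k\,\mathbb E\big[\mathbb 1_C\,\rho^{-2mT/n}\big].$$
By (2), $\mathbb ET\ge\frac n{8m}\log_\rho\frac k\delta$ whenever $k/\delta\ge4$.

The only other case is $k=1$ and $\delta>1/4$. Run the algorithm three times and choose the best output by two pairwise votes with error $1/16$. This has error at most $1/4$ and uses $3\,\mathbb ET+O(1)$ comparisons on average, so the bound just proved applies to it. The additive constant is absorbed because $\frac12\le\mathbb P(C)\le\mathbb P\{T\ge1\}+\frac1n$ gives $\mathbb ET\ge\frac14$.

This proves Proposition 9 and the term $\frac nm\log\frac k\delta$ of Proposition 3.

**Moving an item down.** Under winner feedback, at least $k-T$ of the top $k$ items are never returned as an answer. Form $\mathcal N(\sigma,\tau)$ by moving any one of them to any of the last $n-k$ positions. The ranking $\sigma'$ and the output again identify the moved item, so we may take $M=k$. No observed answer gains defect, so every likelihood ratio is at least $1$. Since $n-k\ge k$, inequality (1) gives
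$$\delta\ge\mathbb E[\mathbb 1_C(k-T)]\ge k/2-\mathbb ET.$$
Hence $\mathbb ET\ge(k-1)/2$, which completes Proposition 3. ∎

### A.4 Proof of Lemma 4

Run the algorithm, replacing each comparison by a vote with error $\delta/(8Q)$. Restart with fresh randomness if it asks for more than $2Q$ votes or if the results fit no ranking. Any output is then correct for some ranking, so it has $k$ items.

An attempt costs $O(Q\log\frac Q\delta)$ and contains a wrong vote with probability at most $\delta/4$. Until a vote is wrong, it follows the noiseless run. By Markov's inequality, it therefore finishes with probability at least $\frac12-\frac\delta4>\frac14$. The expected number of attempts is at most $4$, so the probability that any vote is ever wrong is at most $\delta$. ∎

### A.5 Proof of Theorem 5

In round $t$, at most $k$ blocks contain one of $r_1,\dots,r_k$. Such an item survives if its block is processed correctly. The total error probability is thus at most $\sum_{t\ge1}k\cdot\delta/(k2^t)=\delta$.

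Theorem 2 gives $Q=O(k)$ for each block, so a block in round $t$ costs $O(tk\log\frac k\delta)$. This settles the case $n\le mk$.

Suppose $n>mk$. A full block loses at least half its items, and the partial block keeps at most $k$. So every round before the last keeps at most $2/3$ of its items. Round $t$ therefore has $O((2/3)^t\frac n{mk})$ blocks. This includes the last round, whose predecessor had more than $mk$ items. Since $\sum_tt(2/3)^t$ converges, the total cost is $O(\frac nm\log\frac k\delta)$. ∎

### A.6 Proof of Proposition 6 and Theorem 11

With its random choices fixed, a ranking algorithm is a decision tree with a different leaf for each ranking. If each comparison has at most $b$ answers, the depths $\ell_\sigma$ of these leaves satisfy Kraft's inequality $\sum_\sigma b^{-\ell_\sigma}\le1$. By convexity, their average is at least $\log_b n!$. Taking $b=m$ and $b=m!$ gives the two lower bounds.

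For the upper bound in Proposition 6, put the items at the leaves of an $m$-ary tree of depth $\lceil\log_mn\rceil$. Store at each node the best item below it, using fewer than $n$ comparisons. Repeatedly output the item at the root, delete its leaf, and recompute that leaf's ancestors. Each output costs at most $\lceil\log_mn\rceil$ comparisons. ∎

### A.7 Proof of Theorem 7

In (1), let $\mathcal N(\sigma,\tau)$ consist of the $n-1$ rankings obtained by swapping adjacent items $r_i$ and $r_{i+1}$. A correct output determines $\sigma$, so $M=1$. The swap can raise the defect only of the answer $r_i$. If this answer occurs $W_i$ times, the likelihood ratio is at least $3^{-W_i}$. Since $\sum_iW_i\le T$, convexity gives
$$\delta\ge(n-1)\,\mathbb E\big[\mathbb 1_C\,3^{-T/(n-1)}\big].$$
Apply (2) with $D=K=n-1$. ∎

### A.8 Proof of Theorems 8 and 12

The lower bound in Theorem 8 was proved in Section A.1. Both algorithms are correct by construction, so it remains to bound their costs.

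Fix an item $x$ in a pile of size $s$ that is being split. An item $y$ shares a new pile with $x$ exactly when none of the $j$ items ranked from $x$ to $y$, inclusive, is a pivot. Each $j\ge1$ corresponds to at most two items $y$. The expected size of the new pile of $x$, taken as $0$ if $x$ is a pivot, is therefore at most
$$2\sum_{j=1}^s\Big(1-\frac js\Big)^m\le2s\int_0^1(1-u)^m\,du=\alpha s,\qquad\text{where }\alpha=\frac2{m+1}\le\min\Big\{\frac23,\frac1{\sqrt m}\Big\}.$$
Let $X_t(x)$ be the size of the pile of $x$ after $t$ rounds if that size exceeds $m$, and $0$ otherwise. By induction, $\mathbb EX_t(x)\le n\alpha^t$.

Selection splits only the pile of $r_k$. Its cost is
$$O\Big(1+\frac1m\sum_{t\ge0}\mathbb EX_t(r_k)\Big)=O\Big(\frac nm\Big).$$

In the ranking algorithm, round $t+1$ costs $O(1/m)$ for each $x$ with $X_t(x)>0$. By Markov's inequality, the splits cost
$$O\Big(\frac nm\sum_{t\ge0}\min\{1,n\alpha^t\}\Big)=O\Big(\frac nm\log_mn\Big),$$
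because the terms with $t\ge2\log_mn$ sum to at most $3$. The final groups cost $O(n/m)$. ∎

### A.9 Proof of Theorem 10

If $k\ge n/m$, apply Lemma 4 to Theorem 8. If $k<n/m$, apply Theorem 5, using the first item of each returned order as the winner. ∎

### A.10 Proof of Theorem 14

Each of the $N$ batches uses $O(L)=O(\log\frac n{m\delta})$ comparisons.

For correctness, suppose that $R$ is correctly sorted and the vote in Step 1 is correct. Call a guess *true* if every item of $B$ belongs in its assigned interval. Each guess on the stack refines the one below it, so the true guesses form a bottom segment of the stack.

Let $\Phi$ be the number of true guesses on the stack minus the number of false ones. Initially $\Phi=1$. A correct wide comparison either pushes a true guess or pops a false one, so it raises $\Phi$ by one. A wrong one lowers $\Phi$ by at most one. By (H), except with probability at most $\epsilon$, Step 2 ends with
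$$\Phi\ge1+L/6\ge1+h.$$
The guess at height $h$ then exists and is true. Each of its intervals has at most $\lceil N/2^h\rceil=1$ gap, so the batch is inserted correctly.

Including the vote, each batch fails with probability at most $2\epsilon$, given that the earlier batches succeeded. The total error probability is at most $2N\epsilon=\delta$. ∎
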